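\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}e^{#1}{:}}

\begin{document}

\title{Independence and Memory of the Quantization Errors of fGn, fBm and $1/f$ Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the whole error sequence of a uniform quantizer with a fixed step $\Delta$. For fGn and fBm signals with $H<\frac12$ and every $\Delta$, it is absolutely regular and asymptotically independent of the large-scale signal. For $H>\frac12$ and every $\Delta$, it is not strongly mixing and it determines the large-scale signal. For Gaussian $1/f$ noise with low-frequency spectrum $\sigma^2/|\omega|$ over a white Gaussian noise floor, the answer depends on the step. Absolute regularity and independence both hold if $\Delta^2<4\pi\sigma^2$ and the floor is high enough. Both fail, for every floor, if $\Delta^2>4\pi\sigma^2$.
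\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Gaussian noise (fGn), fractional Brownian motion (fBm) and $1/f$ noise are the standard Gaussian models of signals with long memory \cite{MvN,Hosking}. When such a signal is quantized, it is customary to replace the error by a white noise independent of the signal \cite{Bennett,Gray}. With the estimation of the Hurst exponent $H$ in mind, Li, Li, Chen and Zhang \cite{Li} examined this practice. They concluded that at high resolution the error is asymptotically uniform and, for fBm, uncorrelated in time.

Such statements involve one or two errors at a time, whereas long memory is measured on long records. Two questions therefore remain. Is the error sequence as a whole independent of the slow components of the signal? Is it free of the long memory of the signal?

The closest earlier work concerns a Gaussian field known modulo a constant, which is the same as knowing its quantization errors. Modulo converters recover a predictable signal from such data \cite{Ordentlich}. Garban and Sep\'ulveda \cite{GS} proved that the planar free field can be recovered for a large modulus and cannot be fully recovered for a small one. Aru and Junnila \cite{AJ} solved the continuum problem in dimensions two and higher. For the related chain conditioned to take integer values, Garban \cite{Garban} proved that the integers are invisible at large scales when $0\le H<\frac12$, for particular couplings and at high temperature (small $\Delta$). La Spada and Lillo \cite{LL} studied the second-order properties of rounded long-memory processes.

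In this Letter we answer both questions for fGn and fBm at every step $\Delta$. The answers are yes for $H<\frac12$ and no for $H>\frac12$, with exact rates (Theorem~\ref{thm:3}). They follow from two general results for stationary Gaussian signals, under integrability conditions on the spectrum and its reciprocal (Theorems~\ref{thm:1} and~\ref{thm:2}). These conditions fail for $1/f$ noise, and there we find a transition (Theorem~\ref{thm:4}). If $\Delta^2<4\pi\sigma^2$, a high enough white Gaussian noise floor makes both answers yes. If $\Delta^2>4\pi\sigma^2$, both answers are no for every such floor.

\section{The Discrete-Time Signals and Their Errors}
\label{sec:2}

Let $(\eta_n)_{n\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $\gamma(r)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ir\omega}f(\omega)\,d\omega$. Define $B_0=0$ and $B_n-B_{n-1}=\eta_n$.

1) For $H\in(0,1)$, the fGn $\eta$ and the fBm $B$ are given by
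\begin{equation}\label{eq:fgn}
f(\omega)=|2\sin(\omega/2)|^{1-2H}.
\end{equation}
This is the stationary version of the ARFIMA model in \cite{Li}. For $H\ne\frac12$ one has $\gamma(r)\sim c_Hr^{2H-2}$ and $\Var B_n\sim c_H'n^{2H}$ with nonzero constants \cite{Hosking}.

2) We call $B$ a $1/f$ signal with noise floor $K\ge0$ if
\begin{equation}\label{eq:flicker}
f(\omega)=A(\omega)\,|2\sin(\omega/2)|+K\,|2\sin(\omega/2)|^2,
\end{equation}
where $A$ is even, positive, smooth and $2\pi$-periodic. We put $\sigma^2=A(0)$. Up to a random additive constant, $B$ is a signal with low-frequency spectrum $\sigma^2/|\omega|$ plus an independent white Gaussian noise of variance $K$. The case $A=1$, $K=0$ is (\ref{eq:fgn}) with $H=0$.

With $\langle\cdot\rangle$ denoting the fractional part, the normalized errors of a uniform quantizer without overload are
\[
e_G(n)=\tfrac12-\langle \eta_n/\Delta+\tfrac12\rangle,\qquad
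e_B(n)=\tfrac12-\langle B_n/\Delta+\Theta\rangle .
\]
Here $\Theta$ is an independent uniform phase, which makes $e_B$ stationary. Apart from $\Theta$, both sequences generate the $\sigma$-field
\[
\cE=\sigma(\eta_n \bmod\Delta:\ n\in\mathbb Z).
\]
So do the modulo sigma-delta errors of $\eta$ and $B$ used in \cite{ChouGray,Li}, because they are running sums modulo one.

The sequences $\E[\eta_n|\cE]$ and $\eta_n-\E[\eta_n|\cE]$ are stationary and mutually orthogonal. Hence the first has a spectral density $\kappa f$ with $0\le\kappa\le1$. We call $\kappa$ the \emph{coherence} and write $\bar\kappa(\lambda)=\lambda^{-1}\int_0^\lambda\kappa$. A linear statistic is an element $T$ of the closed linear span of the $\eta_n$. If $\phi$ is its transfer function, then
\begin{equation}\label{eq:coh}
\Var T=\frac1{2\pi}\int|\phi|^2f,\qquad
\|\E[T|\cE]\|^2=\frac1{2\pi}\int|\phi|^2\kappa f,
\end{equation}
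where $\|\cdot\|$ is the $L^2$ norm. The next lemma shows that small coherence gives independence, and not only lack of correlation.

\begin{lemma}\label{lem:indep}
Let $T_n$ be standard Gaussian vectors in $\mathbb R^d$ whose entries are linear statistics. If $\|\E[T_n|\cE]\|\to0$, then $T_n$ is asymptotically independent of $\cE$: for every bounded Borel $G$, we have $\E[G(T_n)|\cE]-\E G(T_n)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
Let $T$ be a linear statistic of variance one and $g_x=\Cov(T,\eta_x)$. Let $F(\eta)$ be $\cE$-measurable with $|F|\le1$. By the Cameron--Martin formula \cite{Janson},
\[
\Phi(t):=\E[Fe^{tT-t^2/2}]=\E F(\eta+tg),\qquad \Phi'(t)=\E[F(\eta+tg)T].
\]
Since $F(\eta+tg)$ is again $\cE$-measurable, $|\Phi'(t)|\le\|\E[T|\cE]\|$. This proves the assertion for $G(x)=e^{t\cdot x}$, $t\in\mathbb R^d$. These functions span a dense subspace of $L^1$ of the standard Gaussian measure.
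\end{proof}

To measure memory we use the Hellinger distance $h(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|$. Let $h_G(n)$ be the distance between the joint law of $(e_G(m))_{m\le-n}$ and $(e_G(m))_{m\ge n}$ and the product of their laws. Define $h_B(n)$ in the same way. These distances are the increasing limits of their versions on finite windows. The error is \emph{absolutely regular} exactly when its distance tends to zero, and this implies strong mixing. We need three standard facts.

\begin{lemma}\label{lem:hell}
a) $|\E_PG-\E_QG|^2\le2h(P,Q)^2(\E_PG^2+\E_QG^2)$.

b) If a smooth family $P_t$ has Fisher information $I_t$, then $h(P_0,P_1)\le\frac12\int_0^1\sqrt{I_t}\,dt$.

c) If $\tau$ is a fair sign and $Y$ has law $P_\tau$ given $\tau$, then
$\frac12h(P_1,P_{-1})^2\le\|\E[\tau|Y]\|^2\le h(P_1,P_{-1})^2$.
\end{lemma}

\begin{proof}
For densities $p,q$, the ratio $(p-q)^2/(p+q)$ lies between $(\sqrt p-\sqrt q)^2$ and twice that. This gives c), and a) by the Cauchy--Schwarz inequality. For b), note that $\|\partial_t\sqrt{p_t}\|=\frac12\sqrt{I_t}$.
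\end{proof}

\section{The Fixed-resolution Quantization Errors of the fGn, fBm and $1/f$ Signals}
\label{sec:3}

In all proofs we divide the signal by $\Delta$, so that $\Delta=1$. The positive constants $c,C$, and those implied by $\asymp$, may depend on $f$ and $\Delta$. We write $\hat g(\omega)=\sum_xg_xe^{ix\omega}$, and $\one_x$ for the unit vector at $x$.

\subsection{fGn Signals}
\label{sec:3.1}

We treat fGn as a member of a larger class of stationary signals. The following consequence of Mehler's formula is classical.

\begin{lemma}\label{lem:mehler}\cite{Janson}
Let $X,Y$ be centered and jointly Gaussian, with equal variances and correlation $\rho$. If the Hermite expansion of $F(X)\in L^2$ has no terms of degree less than $r$, then $|\Cov(F(X),F(Y))|\le|\rho|^r\,\E F(X)^2$.
\end{lemma}

The first theorem says that, for estimating linear statistics, the errors are worth as much as a copy of the signal itself in additive white noise.

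\begin{theorem}\label{thm:1}
Suppose that $f$ and $1/f$ belong to $L^p$ for some $p>1$. For every $\Delta>0$ there are $N_1,N_2\in(0,\infty)$ such that, almost everywhere,
\[
\frac{f}{f+N_1}\le\kappa\le\frac{f}{f+N_2}.
\]
\end{theorem}

\begin{proof}
Since $1/f$ is integrable, there are linear statistics $\psi_x$ with $\Cov(\psi_x,\eta_y)=\delta_{xy}$. They form a stationary sequence with spectral density $1/f$. By the Hausdorff--Young inequality, the covariances of $\eta$ and $\psi$ both belong to $\ell^r$ for some integer $r\ge2$.

Let $c_{-r},\dots,c_r$ be the weights with $P'(0)=\sum_kc_kP(k)$ for all polynomials $P$ of degree at most $2r$. They satisfy $c_{-k}=-c_k$. With $\wick{X}=e^{X-\E X^2/2}$, define the real sequences
\begin{equation}\label{eq:U}
U_x=\frac1{2\pi i}\sum_kc_k\,\wick{2\pi ik\eta_x},\qquad
U^*_x=\sum_kc_k\,\wick{k\psi_x}.
\end{equation}
The Hermite coefficient of degree $j$ in either sum is proportional to $\sum_kc_kk^j$. Therefore $U_x=\eta_x+R_x$ and $U^*_x=\psi_x+R^*_x$, where the remainders contain only degrees greater than $r$. They are orthogonal to all linear statistics. By Lemma~\ref{lem:mehler} their covariances are summable, so their spectral densities are bounded by some $M$. Let $T$ have transfer function $\phi$.

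i) Each $U_x$ is $\cE$-measurable. Projecting $T$ on the closed span of the $U_x$ gives
\[
\|\E[T|\cE]\|^2\ge\frac1{2\pi}\int\frac{|\phi|^2f^2}{f+M}.
\]

ii) We use likelihood ratios of finite shifts, as in the Chapman--Robbins bound \cite{CR}. If $F$ is bounded and $\cE$-measurable and $k\in\mathbb Z$, then
\[
\E[F\,\wick{k\psi_x}]=\E F(\eta+k\one_x)=\E F.
\]
Since $\sum_kc_k=0$, each $U_x^*$ is orthogonal to $L^2(\cE)$. Projecting $T$ on the closed span of the $U_x^*$ gives
\[
\|T-\E[T|\cE]\|^2\ge\frac1{2\pi}\int\frac{|\phi|^2}{1/f+M}.
\]

Since $\phi$ is arbitrary, the theorem follows from (\ref{eq:coh}), with $N_1=M$ and $N_2=1/M$.
\end{proof}

We next determine the memory of the errors. For the signal itself, absolute regularity is governed by the Fourier coefficients of $\log f$ \cite{IR}. For the errors, the coefficients of $f$ take their place.

\begin{theorem}\label{thm:2}
Suppose that $f$ is bounded and $1/f\in L^p$ for some $p>1$. For every $\Delta>0$,
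\[
h_G(n)^2\asymp\min\Big\{1,\ \sum_{r\ge2n}(r-2n+1)\gamma(r)^2\Big\}.
\]
In particular, $e_G$ is absolutely regular if and only if $\sum_{r\ge1}r\gamma(r)^2<\infty$.
\end{theorem}

\begin{proof}
Fix $N>n$, and let $S_-=[-N,-n]$, $S_+=[n,N]$ and $S=S_-\cup S_+$. Let $\Gamma_{xy}=\gamma(y-x)$ for $x\in S_-$, $y\in S_+$, and put $\rho^2=\sum\Gamma_{xy}^2$. Let $\Sigma_1$ be the covariance matrix of $\eta_S$, and $\Sigma_0$ its block diagonal part. Write $p_t$ for the density modulo one of the centered Gaussian vector with covariance $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. It suffices to show that $h:=h(p_0,p_1)\asymp\min(1,\rho)$, uniformly in $n$ and $N$.

i) For the upper bound we split the noise, as in the Stam--Blachman inequality \cite{Blachman}. Since $2\Sigma_0-\Sigma_1\ge0$, we have $\Sigma_t\ge\Sigma_1/2$. Hence $p_t=q*q*\nu_t$, where $q$ is the density of $\eta_S/2$ modulo one and $\nu_t$ is a probability measure.

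Let $J$ be the covariance matrix of $\nabla\log q$ under $q$, and let $\psi$ be the sequence constructed in the previous proof for the signal $\eta/2$. By Gaussian integration by parts, $-\partial_x\log q$ is the conditional expectation of $\psi_x$ given $\eta_S/2$ modulo one. Theorem~\ref{thm:1} shows that $\kappa/f$ is bounded for this signal. By (\ref{eq:coh}), $J\le C\,\mathrm{Id}$ uniformly in $S$.

The heat equation gives
\[
\partial_tp_t=\sum\Gamma_{xy}\,\partial_x\partial_yp_t=\sum\Gamma_{xy}\,(\partial_xq)*(\partial_yq)*\nu_t .
\]
Thus $\partial_t\log p_t$ is a conditional expectation of $\sum\Gamma_{xy}\chi_x\chi'_y$, where $\chi,\chi'$ are independent copies of $\nabla\log q$. It follows that $I_t\le C\rho^2$, and Lemma~\ref{lem:hell}b) gives $h\le C\rho$.

ii) For the lower bound let $G=\sum\Gamma_{xy}\sin(2\pi\eta_x)\sin(2\pi\eta_y)$. Its mean is zero under $p_0$. Under $p_1$ it is
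\[
\mu=e^{-4\pi^2\gamma(0)}\sum\Gamma_{xy}\sinh(4\pi^2\Gamma_{xy})\ge c\rho^2.
\]
Both $\Sigma_0$ and $\Sigma_1$ are bounded by $\|f\|_\infty\mathrm{Id}$. Under either law, the Gaussian Poincar\'e inequality gives $\E(\sum a_x\sin2\pi\eta_x)^2\le C\sum a_x^2$. A second application gives $\Var G\le C\,\E|\nabla G|^2\le C\rho^2$. By Lemma~\ref{lem:hell}a), $\mu^2\le2h^2(\mu^2+C\rho^2)$, so $h\ge c\min(1,\rho)$.
\end{proof}

\subsection{fBm Signals}
\label{sec:3.2}

We can now answer both questions for the model (\ref{eq:fgn}).

\begin{theorem}\label{thm:3}
Let $\eta$ be the fGn and $B$ the fBm, and let $\Delta>0$ be arbitrary.

i) If $H<\frac12$, then $h_G(n)\asymp h_B(n)\asymp n^{2H-1}$, and as $n\to\infty$
\[
\|\E[B_n|\cE]\|^2\asymp
\begin{cases}
1,&H<\frac14,\\
\log n,&H=\frac14,\\
n^{4H-1},&H>\frac14.
\end{cases}
\]
For fixed $0<t_1<\dots<t_d$, the vector $(B_{\lfloor nt_j\rfloor})_{j\le d}$, normalized to have identity covariance, is asymptotically independent of $\cE$.

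ii) If $H>\frac12$, then $\|B_n-\E[B_n|\cE]\|^2\asymp n=o(\Var B_n)$, and neither $e_G$ nor $e_B$ is strongly mixing.
\end{theorem}

\begin{proof}
The transfer function of $B_n$ satisfies $|\phi|^2=\sin^2(n\omega/2)/\sin^2(\omega/2)$.

i) Theorem~\ref{thm:1} gives $\kappa f\asymp|\omega|^{2-4H}$, and (\ref{eq:coh}) gives the displayed estimate. It is $o(n^{2H})$. The covariance of $(n^{-H}B_{\lfloor nt_j\rfloor})_j$ has a nondegenerate limit, so Lemma~\ref{lem:indep} applies. Theorem~\ref{thm:2} gives the order of $h_G$.

The past and future of $e_B$ amount to three items, all taken modulo one:
\begin{equation}\label{eq:data}
B_{-n}+\Theta,\qquad(\eta_x)_{x\notin(-n,n]},\qquad B_n-B_{-n}.
\end{equation}
The first is uniform and independent of the others. Under the product law the same is true of the third. Under the joint law, $B_n-B_{-n}$ is Gaussian given $(\eta_x)_{x\notin(-n,n]}$, with some variance $v_n$. The statistic $\sum_{-n<x\le n}\psi_x$ is independent of the conditioning variables. Its variance is $O(n^{2-2H})$, and its covariance with $B_n-B_{-n}$ is $2n$. Hence $v_n\ge cn^{2H}$, and
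\[
h_G(n+1)\le h_B(n)\le h_G(n)+Ce^{-2\pi^2v_n}.
\]

ii) Now $(1-\kappa)f\asymp1$, which gives the first assertion. The variable $U_x$ in (\ref{eq:U}) is a function of $e_G(x)$, and also of $e_B(x-1),e_B(x)$. Over an interval of length $n$, the sums of $U_x$ and $\eta_x$ differ by $O(\sqrt n)$ in $L^2$. So the sums of $n^{-H}U_x$ over $(-2n,-n]$ and $(n,2n]$ converge in law to a Gaussian pair with positive correlation. Under strong mixing the limits would be independent.
\end{proof}

\subsection{$1/f$ Signals}
\label{sec:3.3}

For (\ref{eq:flicker}), the reciprocal of $f$ is not integrable and the variables $\psi_x$ do not exist. We shall instead write most of $\eta$ as the divergence of independent Gaussian flows on the pairs of integers. A large flow between two sets nearly erases everything about their sums modulo one, except for the total. Replacing noise by random erasures is the information-percolation method \cite{PW}. We apply it to large bundles of flows, arranged by a renormalization modeled on those for inverse-square percolation \cite{NS,DGT}.

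For a partition $\cP$ of $\mathbb Z$ into finite classes and a sequence $y$, let $y_\cP$ be the family of sums of $y$ over the classes, modulo one.

\begin{lemma}\label{lem:merge}
Let $Y$ be a random sequence, let $T\in L^2$, and let $\xi\sim N(0,v)$ be independent of $(T,Y)$. Let $x,y\in\mathbb Z$, and obtain $\cP'$ from $\cP$ by merging the classes of $x$ and $y$. If $36e^{-4\pi^2v}\le q\le1$, then
\[
\|\E[T|(Y+\xi\one_x-\xi\one_y)_\cP]\|^2\le(1-q)\|\E[T|Y_{\cP'}]\|^2+q\|\E[T|Y_\cP]\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the two classes differ. Put $u=e^{-2\pi^2v}\le\frac16$. The density of $\xi$ modulo one is $\varphi(z)=1+2\sum_{k\ge1}u^{k^2}\cos2\pi kz$, so $|\varphi-1|\le3u\le\frac12$. For any circle-valued $X$ independent of $\xi$ and any centered $G=G(X)$,
\[
\|\E[G|X+\xi]\|^2=\int_0^1\frac{\big(\E[G\,(\varphi(z-X)-1)]\big)^2}{\E\varphi(z-X)}\,dz\le18u^2\,\E G^2\le q\,\E G^2 .
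\]
The noise does not change $Y_{\cP'}$. Condition on $Y_{\cP'}$, and apply the inequality with $X$ the sum of $Y$ over the class of $x$ in $\cP$, and $G=\E[T|Y_\cP]-\E[T|Y_{\cP'}]$. The lemma follows by orthogonality.
\end{proof}

\begin{lemma}\label{lem:perc}
Let $s>1/(4\pi^2)$. There are $K_1,C<\infty$ and $\delta\in(0,1)$ with the following property. Let $V\subset\mathbb Z$ be finite, and call a pair $x<y$ an edge if $[x,y]\subset V$. Let $Z=\sum\xi_{xy}(\one_x-\one_y)$, summed over the edges, where the $\xi_{xy}$ are independent centered Gaussians with variances $s(y-x)^{-2}+K_1\delta_{y,x+1}$. Then there is a random partition $\Pi$ of $\mathbb Z$, in which the points outside $V$ are singletons, such that:

a) If $T\in L^2$, $\zeta$ is a random sequence, and $(T,\zeta)$ is independent of $Z$, then
\[
\|\E[T\,|\,\zeta+Z\bmod1]\|^2\le\sum_\cP\Pr(\Pi=\cP)\,\|\E[T|\zeta_\cP]\|^2 .
\]

b) Let $I$ be an interval of length $\ell$ whose $\ell/8$-neighborhood lies in $V$. With probability at least $1-C\ell^{-\delta}$, one class $\cC$ of $\Pi$ fills more than half of every subinterval of $I$ of length at least $\ell^{1-\delta}$. On this event,
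\begin{equation}\label{eq:hardy}
\sum_{y\in\cC}(x-y)^{-2}\ge\tfrac14\ell^{\delta-1}\qquad\text{for all }x\in I\setminus\cC .
\end{equation}
\end{lemma}

\begin{proof}
i) \emph{Tests.} Start with the partition into singletons. Consider two disjoint sets, each contained in a class, and suppose that the edges between them are unused and have total variance $v$. To \emph{test} these sets, we remove those edges and toss a fresh coin whose failure probability is $q\ge36e^{-4\pi^2v}$. On success we merge the classes.

The removed flows affect the class sums only through their signed total, which is $N(0,v)$. Let $Z'$ be the part of $Z$ carried by the unused edges. By Lemma~\ref{lem:merge}, a test does not increase the average of $\|\E[T|(\zeta+Z')_\cP]\|^2$ over the coins. Deleting the independent noise $Z'$ at the end can only increase this quantity. Thus a) holds for any bounded number of tests chosen on the basis of earlier coins.

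ii) \emph{Scales.} Choose $\theta\in(\frac34,1)$ and $a>0$ with $4\pi^2s\theta^2=1+2a$. Put $\epsilon=a/(4+2a)$ and
\[
m_k=\lceil\ell_k^{\epsilon}\rceil,\qquad\ell_{k+1}=m_k\ell_k .
\]
The integer $\ell_0$ will be large; in particular $\prod_k(1-6/m_k)\ge\theta$. The $k$-cell of index $i$ is $(i\ell_k,(i+1)\ell_k]$. We treat the maximal intervals of $V$ separately, so assume that $V$ is an interval.

After stage $k$, each $k$-cell is good or bad. Each good cell has a subset, its \emph{core}, which fills at least a fraction $\prod_{j<k}(1-6/m_j)$ of it. The cores of any run of consecutive good $k$-cells lie in a single class.

At stage $0$ we test all pairs of neighbors in $V$, with $q=36e^{-4\pi^2K_1}$. A $0$-cell is good if all pairs of neighbors meeting it were tested successfully. Its core is the whole cell.

iii) \emph{Stage $k+1$.} Write $m=m_k$. A \emph{defect} is a nonempty set of bad $k$-cells, with extreme indices $i\le j\le i+5$, that contains every bad cell with index in $[i-m,j+m]$. For each defect, we test the union of the cores of the $\lfloor m/4\rfloor$ cells preceding $i$ against that of the $\lfloor m/4\rfloor$ cells following $j$.

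These edges have lengths in $(\ell_k,\ell_{k+1}]$, so earlier stages did not use them. Different defects are more than $m$ cells apart, so they use different edges. The total variance in a test is at least
\[
s\theta^2\sum_{1\le b,b'\le m/4}(b+b'+6)^{-2}\ge s\theta^2(\log m-C).
\]
We may therefore take $q=C_1m^{-1-2a}$, where $C_1$ does not depend on $\ell_0$ or $k$.

A $(k+1)$-cell is good if each of its bad subcells belongs to a defect whose test succeeded. Such a cell meets at most one defect. Its core is the union of the cores of its subcells, leaving out the at most six subcells in the range $[i,j]$ of that defect. Along a run of good $(k+1)$-cells, two successive retained subcells are either adjacent or joined by a successful test. So the properties in ii) persist. Only boundedly many tests occur, because $V$ is finite.

iv) \emph{Probability of a bad cell.} Draw all coins in advance, and let a defect use the coin attached to its first cell. By induction, the state of a $k$-cell depends only on the coins, and on $V$, within distance $2\ell_k$ of it; indeed $(m+5)\ell_k+2\ell_k\le2\ell_{k+1}$. Hence $k$-cells whose indices differ by at least $6$ are independent. Let $p_k$ be the probability that a $k$-cell is bad when its $2\ell_k$-neighborhood lies in $V$.

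Suppose that such a $(k+1)$-cell is bad, and consider its $m$ subcells together with $2m$ further $k$-cells on each side. Either two of these are bad with indices differing by at least $6$, or the bad ones form a single defect which meets the cell and whose test failed. Therefore
\[
p_{k+1}\le25m^2p_k^2+C_1m^{-2a}p_k .
\]
If $p_k\le\ell_k^{-a}$, the right side is at most $\ell_{k+1}^{-a}(25m^{2+a}\ell_k^{-a}+C_1m^{-a})$. Since $\epsilon(2+a)=a/2$, the bracket is at most one for all $k$ once $\ell_0$ is large. Fix such an $\ell_0$, and then take $K_1$ so large that $p_0\le\ell_0^{-a}$. We obtain $p_k\le\ell_k^{-a}$ for all $k$.

v) \emph{Proof of b).} Take $\delta=\epsilon/3$. We may assume that $\ell$ is large, and we choose $k$ with $\ell_{k+1}\le\ell<\ell_{k+2}$. Since $\epsilon<\min(a/4,1/2)$, we have $8\ell_k\le\ell^{1-\delta}$ and $\ell\le C\ell_k^{1+3\epsilon}\le C\ell_k^3$. All $k$-cells meeting $I$ are thus good, except with probability at most $C\ell_k^{3\epsilon-a}\le C\ell^{-\delta}$. Their cores then lie in one class. This class fills at least a fraction $\frac34\theta>\frac12$ of every subinterval of length at least $8\ell_k$. For (\ref{eq:hardy}), use a subinterval of length $\lceil\ell^{1-\delta}\rceil$ that contains $x$.
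\end{proof}

\begin{theorem}\label{thm:4}
Let $B$ be a $1/f$ signal (\ref{eq:flicker}) with noise floor $K$.

i) If $\Delta^2<4\pi\sigma^2$, there are $K_0=K_0(A,\Delta)<\infty$ and $\delta>0$ such that, for every $K\ge K_0$,
\[
\bar\kappa(\lambda)\le C\lambda^\delta,\qquad h_B(n)^2\le Cn^{-\delta}.
\]
In particular $e_B$ is absolutely regular. For given $A$ and small enough $\Delta$, one can take $K_0=0$.

ii) If $\Delta^2>4\pi\sigma^2$, then for every $K\ge0$,
\[
\liminf_{\lambda\to0}\bar\kappa(\lambda)>0,\qquad\liminf_{n\to\infty}h_B(n)>0 .
\]

The difference of block averages $T_n=\frac1n\sum_{i=2n+1}^{3n}(B_{i+2n}-B_i)$, normalized to variance one, is asymptotically independent of $\cE$ in case i). In case ii), $\|\E[T_n|\cE]\|^2\ge c\Var T_n$ for all large $n$.
\end{theorem}

\begin{proof}
The transfer function of $T_n$ satisfies
\begin{equation}\label{eq:T}
|\phi|^2f=\frac{\sin^2(n\omega/2)\sin^2(n\omega)}{n^2\sin^4(\omega/2)}\,f\le Cn\min(1,|n\omega|^{-3}),
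\end{equation}
and $|\phi|^2f\ge cn$ on $[1/n,2/n]$. Thus $\Var T_n\asymp1$. If $\bar\kappa(\lambda)\to0$, then the asymptotic independence of $T_n$ follows from (\ref{eq:coh}) and Lemma~\ref{lem:indep}.

i) For finitely supported $u$, put
\[
\cD(u)=\sum_{x<y}\frac{(u_x-u_y)^2}{(x-y)^2}=\frac1{2\pi}\int|\hat u|^2\,|\omega|\big(\pi-\tfrac12|\omega|\big)\,d\omega .
\]
Choose $1/(4\pi^2)<s<s'<\sigma^2/\pi$, and take $K_1$ and $\delta$ from Lemma~\ref{lem:perc}. If $K$ is large enough, then
\begin{equation}\label{eq:dom}
f(\omega)\ge s'|\omega|\big(\pi-\tfrac12|\omega|\big)+4K_1\sin^2(\omega/2)\qquad\text{on }[-\pi,\pi].
\end{equation}
Near zero this follows from the continuity of $A$ and $K\ge K_1$, and elsewhere from the size of $K$. With $s,s'$ fixed, the rescaled density $f/\Delta^2$ also satisfies (\ref{eq:dom}) for all $K\ge0$ once $\Delta$ is small.

By (\ref{eq:dom}), for each finite $V$ we can write $\eta=\zeta+Z$. Here $Z$ is as in Lemma~\ref{lem:perc}, and $\zeta$ is an independent centered Gaussian sequence with
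\begin{equation}\label{eq:reserve}
\Var\sum_xu_x\zeta_x\ge(s'-s)\,\cD(u).
\end{equation}

\emph{Coherence.} Take $V=[-n,3n]$ and $I=(0,2n]$. Let $g$ equal $1/n$ on $(0,n]$, $-1/n$ on $(n,2n]$, and zero elsewhere. Since $\int|\hat g|^2/|\omega|\le C$, we have $(g\cdot u)^2\le C\cD(u)$. So the closed linear span of $\zeta$ contains a variable $T$ with $\Cov(T,\zeta_x)=g_x$ for all $x$. Then $\E[T|\eta]$ has transfer function $\hat g/f$, and
\[
\|\E[T|\cE]\|^2=\frac1{2\pi}\int|\hat g|^2\frac{\kappa}{f}\ge cn\int_{1/n}^{2/n}\kappa .
\]
Conditioning on the real class sums, and using (\ref{eq:reserve}), gives
\[
\|\E[T|\zeta_\cP]\|^2\le C\sup_u\frac{(g\cdot u)^2}{\cD(u)},
\]
where $u$ is finitely supported and constant on the classes of $\cP$. This supremum is always at most $C$.

On the event in Lemma~\ref{lem:perc}b), let $u_\cC$ be the value of $u$ on $\cC$. Since $\sum g_x=0$, (\ref{eq:hardy}) gives
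\[
(g\cdot u)^2\le\frac2n\sum_{x\in I}(u_x-u_\cC)^2\le Cn^{-\delta}\cD(u).
\]
Lemma~\ref{lem:perc}a) now yields $n\int_{1/n}^{2/n}\kappa\le Cn^{-\delta}$. Summing over dyadic $n$ gives the bound on $\bar\kappa$.

\emph{Memory.} Let $n$ be large and $N>n$. Take $V=[-10N,-1]\cup[1,10N]$, so that the two halves of $Z$ are independent. Put $M=(-n,n]$ and $O=(-N,N]\setminus M$. As in (\ref{eq:data}), the errors $e_B(m)$ with $n\le|m|\le N$ amount to an independent uniform phase together with $\eta_O$ and $\sum_{x\in M}\eta_x$, modulo one.

Let $\tau$ be a fair sign. If $\tau=1$, let $\zeta'=\zeta$. If $\tau=-1$, obtain $\zeta'$ by replacing the positive half of $\zeta$ with an independent copy. Put $\zeta^*=\zeta'+w$, where $w$ vanishes on $O$ and has fresh independent uniform coordinates elsewhere. When $\tau=1$, we condition $w$ on $\sum_{x\in M}w_x=0$ modulo one. Computed from $\zeta^*+Z$, the data above have the joint law when $\tau=1$ and the product law when $\tau=-1$. By Lemmas~\ref{lem:hell}c) and~\ref{lem:perc}a), their squared Hellinger distance is at most
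\begin{equation}\label{eq:avg}
2\sum_\cP\Pr(\Pi=\cP)\,\|\E[\tau|\zeta^*_\cP]\|^2 .
\end{equation}

Apply Lemma~\ref{lem:perc}b) to the intervals $(2^{j-1}n,2^{j+1}n]$ and their mirror images, for $j$ from $0$ up to the first index with $2^jn\ge N$. All these events hold except with probability $Cn^{-\delta}$. Fix a partition for which they hold. The classes belonging to two successive intervals each fill more than half of the overlap, so they coincide. We obtain one class $\cC_+$ on the right and one class $\cC_-$ on the left. Each meets both $M$ and the complement of $(-N,N]$.

For either value of $\tau$, the coordinates of $w$ outside $O$ are independent and uniform once we omit one point of $M\cap\cC_+$. Every class not contained in $O$ has such a coordinate. The sums over these classes are therefore jointly uniform and independent of $(\tau,\zeta')$. The other classes lie in $S=O\setminus(\cC_-\cup\cC_+)$. Hence $\|\E[\tau|\zeta^*_\cP]\|^2$ is at most the squared Hellinger distance between the two Gaussian laws of $\zeta'_S$.

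For $u$ supported in $S$, (\ref{eq:hardy}) and (\ref{eq:reserve}) give
\[
\Var\sum_xu_x\zeta_x\ge c\sum_x|x|^{\delta-1}u_x^2 .
\]
This applies to each half separately too, so both covariance matrices dominate $D=\mathrm{diag}(c|x|^{\delta-1})$. They differ only by the entries $\gamma(y-x)$ between the two halves. Also $\gamma(r)=O(r^{-2})$, because $A$ is smooth and the Fourier coefficients of $|\sin(\omega/2)|$ are $O(r^{-2})$. Along the segment $\Sigma_t$ joining the two matrices, the Fisher information is
\[
\tfrac12\operatorname{tr}\big[(\Sigma_t^{-1}\dot\Sigma)^2\big]\le\tfrac12\operatorname{tr}\big[(D^{-1}\dot\Sigma)^2\big]
\le C\sum_{x,y\ge n}\frac{(xy)^{1-\delta}}{(x+y)^4}\le Cn^{-2\delta}.
\]
By Lemma~\ref{lem:hell}b), the quantity (\ref{eq:avg}) is at most $Cn^{-\delta}$, uniformly in $N$. This proves i).

ii) Put $b=4\pi\sigma^2<1$. The following moment computation is a discrete form of the one behind imaginary multiplicative chaos \cite{JSW}. By the Riemann--Lebesgue lemma,
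\[
2\pi^2\Var B_r=b\log r+\mathrm{const}+o(1)\qquad(r\to\infty).
\]
Let $Y_{ij}=2\pi(B_j-B_i)$ for $i\in(2n,3n]$ and $j\in(4n,5n]$, and define
\[
G=\frac1{n^2}\sum_{i,j}e^{\Var Y_{ij}/2}\sin Y_{ij}.
\]
This variable is $\cE$-measurable and is a function of $(e_B(m))_{m\ge n}$. For two pairs of indices in this range,
\begin{equation}\label{eq:cov}
\Cov(Y_{ij},Y_{i'j'})=b\log\frac n{1+|i-i'|}+b\log\frac n{1+|j-j'|}+O(1).
\end{equation}
Because $b<1$, the average of $\exp|\Cov(Y_{ij},Y_{i'j'})|$ over the four indices is bounded. Since $\E G^2$ is the average of $\sinh\Cov(Y_{ij},Y_{i'j'})$, we get $\E G^2\le C$.

Gaussian integration by parts gives $\E[GT_n]=2\pi\Var T_n\ge c$. Hence $\|\E[T_n|\cE]\|^2\ge c$. By (\ref{eq:T}), for every $R\ge1$ and large $n$,
\[
c\le Cn\int_0^{R/n}\kappa+CR^{-2}.
\]
Fixing a large $R$, we obtain $\liminf\bar\kappa>0$.

Finally, define $G'$ like $G$, with $i'\in(-6n,-5n]$ and $j'\in(-4n,-3n]$. It is a function of $(e_B(m))_{m\le-n}$. For large $n$, the cross-covariances
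\[
\Cov(Y_{ij},Y_{i'j'})=b\log\frac{(j-i')(i-j')}{(j-j')(i-i')}+o(1)
\]
lie in $[-C,-c]$. So $\E[GG']\le-c$, whereas $GG'$ has mean zero and a bounded second moment under the product law.

To bound $\E[G^2G'^2]$, expand the four sines into exponentials. The expectation of each term is the exponential of a signed sum of six covariances. Four of them are bounded cross-covariances, and the other two are of the form (\ref{eq:cov}). Thus $\E[G^2G'^2]\le C$, and Lemma~\ref{lem:hell}a) gives $h_B(n)\ge c$.
\end{proof}

\section{Some Remarks}
\label{sec:4}

The uncorrelatedness studied in \cite{Li} is compatible with Theorem~\ref{thm:3}, since the dependence found here is nonlinear. For $H>\frac12$, refining the quantizer changes the constants, but a long enough record of errors always reveals the rescaled path. For $H<\frac12$, the errors of even a very coarse quantizer are absolutely regular, although the fGn itself is not strongly mixing.

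Theorem~\ref{thm:4}ii) shows that a condition on $1/f$ is needed in Theorems~\ref{thm:1} and~\ref{thm:2}. The density (\ref{eq:flicker}) is bounded, satisfies $\sum r\gamma(r)^2<\infty$, and has $1/f\in L^p$ for every $p<1$. Yet the conclusions of both theorems fail when $\Delta^2>4\pi\sigma^2$. The Gaussian law of the floor also matters: a dither that is uniform over one quantization cell makes the errors exactly independent of the signal \cite{Schuchman}.

The constant $4\pi$ is the exact threshold for the existence of a Gaussian floor that decouples the errors from a $1/f$ signal. We have not settled the boundary case $\Delta^2=4\pi\sigma^2$. Nor have we proved that one can take $K_0=0$ for every $\Delta^2<4\pi\sigma^2$; without a floor, Theorem~\ref{thm:4}i) is established only for small $\Delta$.

\end{document}
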